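# Low Average Sensitivity without Coresets

Claude

*Autonomous unpublished manuscript*

## Abstract

The batch-to-online transformation of Dong and Yoshida requires an approximation algorithm with low average sensitivity, which they obtain from a small coreset. Many problems, including logistic regression and linear classification, have no small coreset. We show that none is needed. Our main theorem gives a $(1+\epsilon)$-approximation with average sensitivity $O(d/(\epsilon n))$ for minimizing any sum of $n$ nonnegative convex losses over a convex body in $\mathbb R^d$. The bound is optimal up to a constant, and it is independent of the range of the losses, their Lipschitz constants and the size of the domain.

For nonconvex problems of bounded combinatorial dimension, we give a polynomial-time black-box transformation that turns any approximation algorithm into an ensemble method with almost the same ratio and average sensitivity $\mathrm{polylog}(n)/n$. For classification, we also prove a converse to the batch-to-online transformation. Finally, when the output must be a single parameter, we show that an additive error is unavoidable and determine its trade-off with average sensitivity.

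## 1 Introduction

An algorithm has low average sensitivity if deleting a random data point barely changes its output distribution. When the change is measured in total variation, this is a strong requirement: under a suitable coupling, the algorithm must usually return exactly the same solution after the deletion. Standard optimization methods do not have this property. Even the mean of $n$ numbers typically moves whenever one of them is removed.

Dong and Yoshida (2023) showed why the property is useful. An approximation algorithm with average sensitivity $\mathrm{polylog}(n)/n$ yields an online algorithm for the random-order model with polylogarithmic approximate regret and polylogarithmically many changes of solution. They construct such algorithms by sampling a coreset, and Sakaue and Yoshida (2026) continue this approach with sparsifiers. However, a coreset must preserve the objective at every parameter. This can require essentially all the data, even for logistic regression in the plane (Munteanu et al., 2018). This leaves open which problems the framework covers, and at what cost.

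In this work, we show that dimension alone controls average sensitivity. The table summarizes the results. The dimension $d$ is the number of variables in the convex case and a VC-type dimension otherwise, and $N$ is an upper bound on $n$.

| Setting | Expected loss | Output | $n\times$ average sensitivity |
|---|---|---|---|
| Sampled coreset of size $m$ (Dong and Yoshida) | $(1+\epsilon)\mathrm{OPT}$ | one parameter | $O(m/\epsilon)$ |
| Convex losses (Theorems 4.1, 4.2) | $(1+\epsilon)\mathrm{OPT}$ | one parameter | $\Theta(d/\epsilon)$ |
| Any losses, any $\alpha$-approximation algorithm (Theorem 5.2) | $(1+\epsilon)\alpha\,\mathrm{OPT}$ | ensemble | $d\cdot\mathrm{poly}(\epsilon^{-1},\log N)$ |
| Any losses in $[0,1]$ (Theorem 6.1) | $(1+\epsilon)\mathrm{OPT}+r$ | one parameter | $\Theta(\frac d\epsilon\log N)\,N^{\Theta(d/r)}$ |

The main technical tool is a deletion inequality for log-concave measures. It bounds the effect of removing one convex term from the potential by a quantity that is *linear* in that term. The effects of all $n$ deletions can therefore be added, and their sum is controlled by the dimension and the temperature.

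We also show that the framework loses little by insisting on average sensitivity. For classification, every online algorithm with polynomially sublinear approximate regret can be transformed back into an offline algorithm with average sensitivity $\mathrm{polylog}(N)/n$ (Theorem 5.5).

## 2 Related Works

**Average sensitivity.** The notion is due to Varma and Yoshida (2021). It has been studied for clustering (Yoshida and Ito, 2022) and decision trees (Hara and Yoshida, 2023), among other problems. Exponential weighting of candidate solutions, which originates in the mechanism of McSherry and Talwar (2007), is a standard tool there. Our algorithms in Sections 4 and 6 are variants of it for infinite parameter spaces.

**Stability and privacy.** Log-concave sampling is used for private convex optimization (Bassily et al., 2014; Gopi et al., 2022). Total-variation stability has been studied for convex learning (Ullah et al., 2021), and uniform stability for VC classes (Dagan and Feldman, 2020). These works protect against a worst-case change and pay an additive error, which in the convex case depends on Lipschitz and diameter bounds. Ensembling stabilizes the numerical output of any bounded algorithm (Barber and Samworth, 2026), but those guarantees concern neither total variation nor approximation ratios.

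**Reweighting and compression.** Section 5 adapts the iterative reweighting of Clarkson (1995) from constraints to sums of unbounded losses. David et al. (2016) derive compression from learnability by boosting. Da Cunha et al. (2025) show that boosting on subsamples is a stable randomized compression scheme, and Lemma 5.3 is their observation in the language of average sensitivity. What we add is the preservation of an arbitrary approximation ratio when the optimum is positive. Proper compression requires size $2^{\Theta(d)}$ in the worst case (Chernikov, 2026; Hanneke and Shaeiri, 2026), whereas the bound for our proper algorithm is linear in $d$.

**The random-order model.** Regret in this model is studied by Garber et al. (2020), Bernasconi et al. (2025) and Sakaue and Yoshida (2026). For bounded convex losses, Sakaue (2026) obtains small-loss regret even under adversarial order. Our contribution concerns average sensitivity and consistency, and we do not claim better regret rates for bounded losses.

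## 3 Preliminaries

We write $[n]=\{1,\dots,n\}$, $a_+=\max\{a,0\}$ and $H_n=\sum_{t\le n}1/t$. Throughout, $\epsilon\in(0,1]$, $d\ge1$ and $N\ge2$.

### 3.1 Offline Learning

A problem is a loss $\ell:\Theta\times\mathcal X\to\mathbb R_+$. For $X=(x_1,\dots,x_n)$, let $\ell(\theta,X)=\sum_i\ell(\theta,x_i)$ and $\mathrm{OPT}(X)=\inf_{\theta\in\Theta}\ell(\theta,X)$. A randomized algorithm $\mathcal A$ is *$(\alpha,r)$-approximate* if
$$\mathbb E\,\ell(\mathcal A(X),X)\le\alpha\,\mathrm{OPT}(X)+r$$
for all $X$. It is *$\alpha$-approximate* if this holds with $r=0$. It is *proper* if its output lies in $\Theta$. Only Section 5 uses improper algorithms. In Sections 5 and 6, algorithms know a bound $N$ on the input size, such as the time horizon, and all guarantees refer to inputs of size at most $N$.

### 3.2 Average sensitivity

Let $X^{(i)}$ be $X$ with its $i$-th point deleted, and put
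$$S_{\mathcal A}(X)=\sum_{i=1}^n\mathrm{TV}\big(\mathcal A(X),\mathcal A(X^{(i)})\big).$$
The algorithm has *average sensitivity* $s/n$ if $S_{\mathcal A}(X)\le s$ for all $X$ of size $n$. Since total variation is jointly convex, shuffling the input preserves this bound. We therefore assume that algorithms ignore the order of their input.

### 3.3 Online Learning with Random-Order Model

A fixed multiset of $n$ points arrives in uniformly random order. The learner chooses $\theta_t$ after seeing $X_{t-1}=(x_1,\dots,x_{t-1})$ and pays $\ell(\theta_t,x_t)$. Its *inconsistency* is the expected number of times its choice changes. We use the batch-to-online transformation in the following form.

**Proposition 3.1** (Dong and Yoshida, 2023; Yoshida and Ito, 2022). *Let $\mathcal A$ be $(\alpha,r)$-approximate with $S_{\mathcal A}\le s$ on inputs of size at most $n$. There is an online algorithm with inconsistency at most $sH_n$. If the losses lie in $[0,1]$, its expected loss is at most $\alpha\,\mathrm{OPT}(X_n)+(r+s)H_n$.*

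*Proof.* Let $\theta_{t+1}$ have the law of $\mathcal A(X_t)$, maximally coupled with $\theta_t$. Given the multiset $X_t$, the point $x_t$ is uniform in it. Hence $\Pr[\theta_{t+1}\ne\theta_t]\le s/t$ and
$$\mathbb E\,\ell(\theta_{t+1},x_t)\le\frac{\alpha\,\mathbb E\,\mathrm{OPT}(X_t)+r}{t}\le\frac{\alpha\,\mathrm{OPT}(X_n)}{n}+\frac rt.$$
Sum the inequality $\ell(\theta_t,x_t)\le\ell(\theta_{t+1},x_t)+\mathbb I\{\theta_t\neq\theta_{t+1}\}$ over $t$. ∎

## 4 Optimal Average Sensitivity for Convex Losses

### 4.1 Problem setup

A problem is *convex* if $\Theta\subset\mathbb R^d$ is compact and convex with nonempty interior, and each $\ell(\cdot,x)$ is convex and Lipschitz on $\Theta$. The Lipschitz constant may depend arbitrarily on $x$. In particular, every finite nonnegative convex function on $\mathbb R^d$ is allowed. Our goal is the following pair of theorems.

**Theorem 4.1.** *Every convex problem has a proper $(1+\epsilon)$-approximate algorithm with average sensitivity at most $Cd/(\epsilon n)$, where $C$ is a universal constant.*

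**Theorem 4.2.** *For every $d$ there is a convex problem with losses in $[0,1]$ on which, for every $\epsilon\le1/16$, every $(1+\epsilon)$-approximate algorithm has average sensitivity at least $d/(192\,\epsilon n)$ for infinitely many $n$.*

### 4.2 Method and results

> **Algorithm 1: Power-law sampling**
>
> **Input:** dataset $X$, accuracy $\epsilon$, offset $\lambda>0$.
> 1. Set $K=d+1+d/\epsilon$ and $g(\theta)=\lambda+\ell(\theta,X)$.
> 2. Return $\theta\in\Theta$ drawn with density proportional to $g(\theta)^{-K}$.

The output of Algorithm 1 is a function of a log-concave sample in one more dimension. On the cone $\Omega=\{(y,u):u>0,\ y/u\in\Theta\}$, define
$$h_x(y,u)=u\,\ell(y/u,x),\qquad \pi_X(y,u)\propto u^{d/\epsilon}\exp\Big(-\lambda u-\sum_{x\in X}h_x(y,u)\Big).$$
Each $h_x$ is the perspective of a convex function, so it is convex. It is also nonnegative, and it is Lipschitz because $\Theta$ is bounded. Thus $\pi_X$ is log-concave. Substituting $y=u\theta$ shows that $(\theta,u)$ has density proportional to
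$$u^{K-1}e^{-ug(\theta)}.\tag{1}$$
Hence $\theta=y/u$ has the law in Algorithm 1. Given $\theta$, the variable $u$ is Gamma distributed with shape $K$ and rate $g(\theta)$.

For a log-concave probability density $\pi$ and a convex Lipschitz function $h$ on its support, define
$$B_\pi(h)=\mathbb E\,\langle\nabla h(z),z-z'\rangle,$$
where $z,z'\sim\pi$ are independent. The gradient exists almost everywhere, and $B_\pi$ is additive in $h$. The next two lemmas are proved in Appendix A.

**Lemma 4.3 (Deletion inequality).** *Let $\mu$ be a log-concave probability density on $\mathbb R^k$, and let $h\ge0$ be convex and Lipschitz on its support. Put $Z=\mathbb E_\mu e^{-h}$ and $\pi=e^{-h}\mu/Z$. Then, for a universal constant $C_0$,*
$$\mathrm{TV}(\pi,\mu)\le1-Z\le C_0\big(\mathbb E_\pi h+B_\pi(h)\big).$$

**Lemma 4.4.** *Let $\pi\propto e^{-V-F}$ be a probability density on a convex subset of $\mathbb R^k$, where $V$ is convex and $\pi$-integrable and $F$ is convex and Lipschitz. Then $B_\pi(F)\le k$. If $V=0$ and $F$ attains its minimum, then also $\mathbb E_\pi F\le\min F+k$.*

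The term $B_\pi(h)$ in Lemma 4.3 cannot be dropped. A very steep loss can have expectation close to zero under $\pi$ while excluding most of the mass of $\mu$.

*Proof of Theorem 4.1.* We first analyze Algorithm 1. By (1), given $u$, the density of $\theta$ is proportional to $e^{-ug}$. Lemma 4.4 gives $\mathbb E[g\mid u]\le\min g+d/u$. Since $\mathbb E[1/u\mid\theta]=g(\theta)/(K-1)$,
$$\mathbb E g\le\min g+\frac{d}{K-1}\,\mathbb Eg=\min g+\frac{\epsilon}{1+\epsilon}\,\mathbb Eg.$$
Thus $\mathbb Eg\le(1+\epsilon)\min g$, and Algorithm 1 is $(1+\epsilon,\epsilon\lambda)$-approximate.

Next apply Lemma 4.3 with $\mu=\pi_{X^{(i)}}$ and $h=h_{x_i}$, and call the normalizer $Z_i$. The resulting $\pi$ equals $\pi_X$ for every $i$, so the bounds can be added. With $F=\sum_ih_{x_i}$,
$$\sum_{i=1}^n(1-Z_i)\le C_0\big(\mathbb E_{\pi_X}F+B_{\pi_X}(F)\big).$$
We have $\mathbb EF\le\mathbb E[ug(\theta)]=K$. The function $V=\lambda u-(d/\epsilon)\ln u$ is convex, and it is integrable by (1). So Lemma 4.4 gives $B_{\pi_X}(F)\le d+1$. Passing from $(y,u)$ to $y/u$ does not increase total variation. Therefore
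$$S_{\mathcal A}(X)\le\sum_{i=1}^n(1-Z_i)\le C_0(K+d+1)\le\frac{5C_0d}{\epsilon}.\tag{2}$$

This bound does not depend on $\lambda$, which lets us remove the offset. Probability measures on $\Theta$ form a weakly compact space. For every $X$, take the weak limit of the output laws for $\lambda=1,\frac12,\frac13,\dots$ along one fixed nonprincipal ultrafilter. The expected loss is continuous under weak limits, and total variation is lower semicontinuous. The limiting algorithm is therefore $(1+\epsilon)$-approximate and has $S_{\mathcal A}\le5C_0d/\epsilon$. ∎

Because (2) bounds $1-Z_i$, it also gives an explicit online algorithm through the lazy sampling rule of Geulen et al. (2010). Start with $(y,u)\sim\pi_\emptyset$ and always play $y/u$. When $x_t$ arrives, keep $(y,u)$ with probability $e^{-h_{x_t}(y,u)}$, and otherwise redraw it from $\pi_{X_t}$.

**Corollary 4.5.** *For every convex problem, this rule maintains a $(1+\epsilon,\epsilon\lambda)$-approximate solution for every prefix. In the random-order model it redraws $O(\epsilon^{-1}dH_n)$ times in expectation. Every other round takes one loss evaluation.*

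*Proof.* In the notation of Lemma 4.3, one update maps the law $\mu$ to $e^{-h}\mu+(1-Z)\pi=\pi$ and redraws with probability $1-Z$. Since $x_t$ is uniform in $X_t$, (2) bounds this probability by $5C_0d/(\epsilon t)$. ∎

**Remark 4.1 (Running time).** For computation one uses a small positive $\lambda$. Given evaluation and membership oracles, $\pi_X$ can be sampled to total variation error $\gamma$ by the method of Lovász and Vempala (2006). The time is polynomial in $n,d,1/\epsilon$ and in the logarithms of $1/\lambda$, $1/\gamma$ and the usual bounds on the losses and on $\Theta$. The sampling error adds at most $2\gamma$ to the average sensitivity and $\gamma\max_\theta\ell(\theta,X)$ to the loss. Both additions, and the term $\epsilon\lambda$, can thus be made exponentially small.

**Remark 4.2 (Comparison).** For least squares, Dong and Yoshida state average sensitivity $O(\epsilon^{-2}d\log(dn/\epsilon)/n)$. Over any convex body, Theorem 4.1 removes the logarithm and a factor $1/\epsilon$. It gives the same bound for logistic, hinge, exponential and $\ell_p^p$ losses with any $p\ge1$.

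**Remark 4.3 (Discrete problems).** Rounding that does not look at the data cannot increase total variation. Hence a convex relaxation with $d$ variables and such a rounding of ratio $\alpha$ gives ratio $(1+\epsilon)\alpha$ with average sensitivity $O(d/(\epsilon n))$. For sums of nonnegative submodular functions on $d$ elements, the Lovász extension and threshold rounding give this with $\alpha=1$. Sakaue and Yoshida (2026) treat that problem through hypergraph sparsifiers, with a cubic dependence on $d$.

## 5 A Black-Box Transformation for Approximation Algorithms

### 5.1 Problem setup

We now allow arbitrary nonnegative losses, which may be unbounded. As in the coreset literature (Feldman and Langberg, 2011), the *dimension* of a problem is the VC dimension of the ranges
$$\{(x,w)\in\mathcal X\times(0,\infty):\ \ell(\theta,x)>\tau w\},\qquad\theta\in\Theta,\ \tau\ge0.$$
It is $O(v)$ for binary classification with VC dimension $v\ge1$. It is $O(b)$ for every problem whose solutions are described by $b$ bits. Coreset bounds also require small total sensitivity $\sum_{x\in X}\sup_\theta\ell(\theta,x)/\ell(\theta,X)$. We make no such assumption.

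In this generality a proper algorithm cannot succeed. Take $\Theta=\mathcal X=[n+1]$ and $\ell(\theta,x)=\mathbb I\{\theta=x\}$, which has dimension one. On $[n+1]\setminus\{a\}$, an algorithm with any finite ratio must output $a$. Any two such inputs have a common deletion, so by the triangle inequality some input has average sensitivity at least $1/2$.

We therefore output an ensemble $\boldsymbol\theta=(\theta_1,\dots,\theta_T)$. For an integer $0\le q<T/2$, define its *trimmed loss* by
$$\ell_q(\boldsymbol\theta,x)=\frac{\text{sum of the }T-q\text{ smallest of }\ell(\theta_1,x),\dots,\ell(\theta_T,x)}{T-2q}.$$
In supervised learning, the ensemble can be merged into one predictor without looking at the training data.

**Lemma 5.1.** *Let $x=(a,y)$ consist of an input and a label. In each case below, the stated predictor has expected loss at most $\ell_q(\boldsymbol\theta,x)$ on every $x$.*

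1. *Regression, with any nonnegative loss that is convex in the real prediction $\theta(a)$: discard the $q$ largest and $q$ smallest predictions and average the rest.*
2. *Classification, with the $0$–$1$ loss and any label set: predict a label with probability proportional to $(\text{its number of votes}-q)_+$, or arbitrarily if all these numbers vanish.*

### 5.2 Method and results

**Theorem 5.2.** *Consider a problem of dimension at most $d$, and let $\mathcal A$ be any $\alpha$-approximate algorithm for its weighted instances. Algorithm 2 returns an ensemble of size $T=O(\epsilon^{-1}\log N)$ with $\mathbb E\,\ell_q(\boldsymbol\theta,X)\le(1+\epsilon)\alpha\,\mathrm{OPT}(X)$. Its average sensitivity is*
$$O\!\left(\frac{\log N\,\big(d\log(2/\epsilon)+\log N\big)}{\epsilon^4\,n}\right).$$
*It calls $\mathcal A$ at most $T+1$ times and evaluates $O(nT)$ losses.*

> **Algorithm 2: Stabilization by reweighting**
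>
> **Input:** algorithm $\mathcal A$, dataset $X$ of size at most $N$, accuracy $\epsilon$.
> 1. Set $\delta=\epsilon/20$, $T=\lceil\delta^{-1}\log_2N\rceil$, $q=\lfloor4\delta T\rfloor$, $\gamma=\delta/(NT)$ and $m=\lceil C_1\delta^{-3}(d\ln\frac1\delta+\ln\frac1\gamma)\rceil$, where $C_1$ is a large constant. Give each point weight $w(x)=1$.
> 2. For $j=1,\dots,T$:
>    - Let $W_j=\sum_{x\in X}w(x)$. Draw $y_1,\dots,y_m$ independently from $X$ with probabilities $w(x)/W_j$.
>    - Obtain $\theta_j$ by running $\mathcal A$ on the points $y_k$ with weights $1/w(y_k)$.
>    - Set $v_j=\frac1m\sum_k\ell(\theta_j,y_k)/w(y_k)$ and $E_j=\{x\in X:\ell(\theta_j,x)>w(x)v_j/\delta\}$.
>    - Call the round *good* if $w(E_j)\le2\delta W_j$ and $\ell(\theta_j,X\setminus E_j)\le(1+2\delta)W_jv_j$.
>    - Double the weights of the points in $E_j$.
> 3. If all rounds were good, return $(\theta_1,\dots,\theta_T)$. Otherwise run $\mathcal A$ afresh on $X$ and return $T$ copies of its output.

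The samples need not be coresets, and $\theta_j$ may have enormous loss on $E_j$. Reweighting ensures that no point belongs to many of these sets. The test for membership in $E_j$ does not involve $W_j$, so the following lemma applies. Both lemmas are proved in Appendix B.

**Lemma 5.3.** *Suppose a procedure accesses $X$ only through $M$ successive draws. Each draw picks a point with probability proportional to a positive weight determined by that point, the earlier draws and the internal coins. Then $S\le M$ for this procedure.*

**Lemma 5.4.** *Given the preceding rounds, each round of Algorithm 2 is good with probability at least $1-\gamma$.*

*Proof of Theorem 5.2.* By Lemma 5.3, the sequence $(\theta_1,\dots,\theta_T)$ has $S\le Tm$. By Lemma 5.4, Step 3 replaces it with probability at most $\delta/N$ on every input. This adds at most $2\delta/N$ to each total variation distance. Hence $S\le Tm+1$ for Algorithm 2.

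Condition on the rounds before $j$. For fixed $\theta$, the quantity $\frac{W_j}m\sum_k\ell(\theta,y_k)/w(y_k)$ has expectation $\ell(\theta,X)$. The guarantee of $\mathcal A$ therefore gives $\mathbb E[W_jv_j]\le\alpha\,\mathrm{OPT}(X)$.

If all rounds are good, the final total weight is at most $N(1+2\delta)^T$. So each point is doubled at most $\log_2N+3\delta T\le4\delta T$ times, and it lies in at most $q$ of the sets $E_j$. On this event,
$$\ell_q(\boldsymbol\theta,X)\le\frac{\sum_j\ell(\theta_j,X\setminus E_j)}{T-2q}\le\frac{1+2\delta}{(1-8\delta)T}\sum_jW_jv_j.$$
The complementary event has probability at most $\delta$. Conditioned on it, the expected trimmed loss is at most $\alpha\,\mathrm{OPT}(X)/(1-8\delta)$. The overall ratio is at most $\alpha(1+3\delta)/(1-8\delta)\le(1+\epsilon)\alpha$. ∎

### 5.3 An online-to-batch converse

For classification, an online algorithm can take the place of the dimension bound. The label set and the class $\Theta$ are arbitrary, and the online algorithm may be improper.

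**Theorem 5.5.** *Suppose an online classifier makes at most $\alpha\,\mathrm{OPT}+R(m)$ expected mistakes on every multiset of $m$ points in random order. Let $\delta=\epsilon/8$, $q=\lceil2\log_2N\rceil$ and $T=\lceil q/\delta\rceil$, and choose $m$ with $R(m)/m\le\delta/T$. Then $T$ runs of this classifier give an offline $((1+\epsilon)\alpha,1/N)$-approximate algorithm with average sensitivity $Tm/n$.*

**Remark 5.1.** If $R(m)=O(m^{1-c})$ for some constant $c>0$, then $Tm=\mathrm{poly}(\epsilon^{-1},\log N)$. Together with Proposition 3.1, this shows that polylogarithmic approximate regret and average sensitivity $\mathrm{polylog}(N)/n$ are equivalent for classification. The equivalence loses a factor $1+\epsilon$ in the ratio and an additive $1/N$.

## 6 The Optimal Trade-off for Proper Algorithms

### 6.1 Problem setup

We return to the exact setting of Dong and Yoshida: losses lie in $[0,1]$, and the output is one element of $\Theta$. The example in Section 5.1 shows that an additive error $r$ is necessary. We determine how the best possible average sensitivity depends on it.

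### 6.2 Method and results

**Theorem 6.1.**

1. *For $r\ge2$, every problem of dimension at most $d$ with losses in $[0,1]$ has a proper $(1+\epsilon,r)$-approximate algorithm with*
$$S_{\mathcal A}(X)\le\frac{9d\ln N}{\epsilon}\,N^{12d/r}\qquad\text{whenever }|X|\le N.$$
2. *For $r\ge d$ and $N\ge(9r/\epsilon)^6$, there is a problem of dimension at most $d$ with losses in $\{0,1\}$ on which every proper $(1+\epsilon,r)$-approximate algorithm has*
$$S_{\mathcal A}(X)\ge\frac{d\ln N}{64\,\epsilon}\,N^{d/(20r)}\qquad\text{for some }X\text{ with }|X|\le N.$$

For the upper bound, round the loss to
$$\bar\ell(\theta,x)=\tfrac1N\,\big|\{j\in[N]:\ell(\theta,x)>j/N\}\big|,$$
so that $\ell-1/N\le\bar\ell\le\ell$. Call $(\bar\ell(\theta,x_i))_{i\le n}$ the *pattern* of $\theta$ on $X$. Fix a well-ordering of $\Theta$, a device also used by Steinke and Zakynthinou (2020). Let $\mathcal C(X)$ contain the first parameter of each pattern. Deleting a point only merges patterns, so $\mathcal C(X^{(i)})\subseteq\mathcal C(X)$.

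> **Algorithm 3: Sampling a first representative**
>
> **Input:** dataset $X$ of size at most $N$, accuracy $\epsilon$, additive error $r\ge2$.
> 1. Set $D=3d\ln N$, $K=2D/\epsilon$, $\lambda=r/(2\epsilon)$ and $g(\theta)=\lambda+\bar\ell(\theta,X)$.
> 2. Return $\theta\in\mathcal C(X)$ with probability proportional to $g(\theta)^{-K}$.

A deletion both changes the weights and removes some representatives. Appendix C bounds the mass of the removed representatives by the entropy of the output. This plays the role of the weighted one-inclusion bound of Haussler (1995).

**Remark 6.1.** For $r=\Theta(d\log N)$ and large $N$, the optimal worst-case value of $S_{\mathcal A}$ is $\Theta(\epsilon^{-1}d\log N)$. For fixed $d$ and $\epsilon$, a polylogarithmic value is possible for all problems exactly when $r=\Omega(\log N/\log\log N)$. Proposition 3.1 charges only $rH_n$ for the additive error. So the batch-to-online transformation applies, with proper outputs, to every bounded problem of finite dimension. Algorithm 3 is not efficient in general.

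## 7 Conclusion

Low average sensitivity does not require a coreset. For convex problems the optimal bound is $\Theta(d/(\epsilon n))$. For general problems of finite dimension, any approximation algorithm can be stabilized by an ensemble, and proper algorithms obey the trade-off of Theorem 6.1. We do not know the optimal power of $1/\epsilon$ for a polynomial-time black-box transformation.

## A Proofs for Section 4

We use two known facts about a log-concave probability density $\mu$ on $\mathbb R^k$ that is isotropic, meaning that it has mean zero and identity covariance.

**Fact A.1** (Lovász and Vempala, 2007, Lemma 5.5). *For each unit vector $v$, the density of $\langle v,z\rangle$ under $\mu$ is at most $1$.*

**Fact A.2** (Kannan–Lovász–Simonovits inequality). *There is a universal $\psi\ge1$ such that every Lipschitz $\varphi$ satisfies*
$$\mathbb E_\mu|\varphi-\mathbb E_\mu\varphi|\le\psi\,\mathbb E_\mu\|\nabla\varphi\|.$$

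Proofs of the dimension-free Poincaré inequality appear in Bizeul et al. (2026) and Balasubramanian and Kasiviswanathan (2026). For log-concave measures it is equivalent, up to universal constants, to the form above (Milman, 2009). Using the earlier bound $\psi=O(\sqrt{\log k})$ of Klartag (2023) instead would multiply the bound of Theorem 4.1 by $O(\sqrt{\log(d+1)})$.

*Proof of Lemma 4.3.* Both $\mu$ and $\pi$ dominate $e^{-h}\mu$, which has mass $Z$. Hence $\mathrm{TV}(\pi,\mu)\le1-Z$. Define
$$\Delta(z',z)=h(z')-h(z)-\langle\nabla h(z),z'-z\rangle.$$
Convexity gives $\Delta\ge0$. For independent $z,z'\sim\pi$ we have $\mathbb E\Delta=B_\pi(h)$, so $B_\pi(h)\ge0$.

*Case 1: $Z\ge3/4$.* All quantities in the lemma are affine invariant, so assume that $\mu$ is isotropic. Apply Fact A.2 to a Lipschitz extension of $\varphi=e^{-h}$. The left side equals $2Z\,\mathrm{TV}(\pi,\mu)$, and the right side equals $\psi Z\,\mathbb E_\pi\|\nabla h\|$. Thus
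$$\mathrm{TV}(\pi,\mu)\le\frac\psi2\,\mathbb E_\pi\|\nabla h\|.\tag{3}$$

Fix a unit vector $v$ and a real number $a$. By Fact A.1, the slab $\{z':|\langle v,z'\rangle-a|\le1/8\}$ has $\mu$-measure at most $1/4$. Since $\mathrm{TV}(\pi,\mu)\le1/4$, it has $\pi$-measure at most $1/2$. Hence $\mathbb E_{z'\sim\pi}|\langle v,z'\rangle-a|\ge1/16$. Taking $v$ in the direction of $\nabla h(z)$ and $a=\langle v,z\rangle$ gives, for almost every $z$,
$$\|\nabla h(z)\|\le16\,\mathbb E_{z'}|\langle\nabla h(z),z'-z\rangle|\le16\,\mathbb E_{z'}\big[\Delta(z',z)+h(z')+h(z)\big].$$
Averaging over $z\sim\pi$ and using (3) yields $\mathrm{TV}(\pi,\mu)\le8\psi\,(B_\pi(h)+2\mathbb E_\pi h)$. Since $0\le1-e^{-h}\le\min\{1,h\}$,
$$1-Z=\mathbb E_\mu(1-e^{-h})\le\mathbb E_\pi h+\mathrm{TV}(\pi,\mu)\le17\psi\,\big(\mathbb E_\pi h+B_\pi(h)\big).$$

*Case 2: $Z<3/4$.* For $t\in[0,1]$, let $\mu_t\propto e^{-(1-t)h}\mu$. This density is log-concave, and $\pi=e^{-th}\mu_t/Z_t$ with
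$$Z_t=Z\big/\mathbb E_\mu e^{-(1-t)h}.$$
The function $Z_t$ is continuous, with $Z_0=1$ and $Z_1=Z$. Choose $t$ with $Z_t=3/4$. Case 1, applied to $\mu_t$ and $th$, gives $1/4\le17\psi t\,(\mathbb E_\pi h+B_\pi(h))$. Therefore
$$1-Z\le1\le68\psi\,\big(\mathbb E_\pi h+B_\pi(h)\big).$$
The lemma holds with $C_0=68\psi$. ∎

*Proof of Lemma 4.4.* Fix $z'$ in the domain and $t\in(0,1)$, and put $z_t=(1-t)z+tz'$. A change of variables gives $\mathbb E_{z\sim\pi}[\pi(z_t)/\pi(z)]\le(1-t)^{-k}$. By Jensen's inequality,
$$\mathbb E_{z\sim\pi}\big[(V+F)(z)-(V+F)(z_t)\big]\le-k\ln(1-t).\tag{4}$$
Now average over an independent $z'\sim\pi$. By convexity, $V(z)-V(z_t)\ge t(V(z)-V(z'))$, and the right side has mean zero. Hence
$$\mathbb E\,\frac{F(z)-F(z_t)}t\le\frac{-k\ln(1-t)}t.$$
The integrand is bounded in absolute value by a constant times $\|z-z'\|$, which is integrable. Letting $t\downarrow0$ gives $B_\pi(F)\le k$ by dominated convergence.

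The second claim is the annealing bound of Kalai and Vempala (2006). To derive it, take $z'$ in (4) to be a minimizer, use $F(z)-F(z_t)\ge t(F(z)-\min F)$, and let $t\downarrow0$. ∎

*Proof of Theorem 4.2.* Let $\Theta=[0,1]^d$, $\mathcal X=[d]\times\{0,1\}$ and $\ell(\theta,(k,b))=|\theta_k-b|$. Fix an integer $L\ge1$ and put $M=\lfloor L/(8\epsilon)\rfloor$. Then $M\ge2L$ and $M\ge L/(16\epsilon)$. For $c\in\{-L,\dots,L\}^d$, let $X_c$ contain $M$ copies of $(k,0)$ and $M+c_k$ copies of $(k,1)$ for each $k$. We have $\mathrm{OPT}(X_c)\le dM$ and
$$\ell(\theta,X_c)-\mathrm{OPT}(X_c)=\sum_k\big[(c_k)_+(1-\theta_k)+(-c_k)_+\theta_k\big].$$

Draw $c$ uniformly and let $\theta=\mathcal A(X_c)$. Put $G_k(t)=\mathbb E[\theta_k\mid c_k=t]$ and $v_k=\max G_k-\min G_k\le1$. The $k$-th summand above has expectation
$$\frac1{2L+1}\sum_{t=1}^Lt\,\big(1-G_k(t)+G_k(-t)\big)\ge\frac L4(1-v_k).$$
These expectations sum to at most $\epsilon dM\le dL/8$. Thus $\sum_kv_k\ge d/2$. With $e_k$ the $k$-th unit vector, we also have
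$$v_k\le\sum_{t=-L+1}^L|G_k(t)-G_k(t-1)|\le(2L+1)\,\mathbb E_c\,\mathrm{TV}\big(\mathcal A(X_c),\mathcal A(X_{c-e_k})\big).$$
At least $M-L\ge M/2$ deletions turn $X_c$ into $X_{c-e_k}$. Therefore
$$\mathbb E_cS_{\mathcal A}(X_c)\ge\frac M2\cdot\frac{d/2}{3L}\ge\frac d{192\,\epsilon}.$$
Letting $L$ grow gives arbitrarily large inputs. ∎

## B Proofs for Section 5

*Proof of Lemma 5.1.* For regression, sort the predictions. By convexity, a largest loss occurs at one end of the list. Remove it, and repeat until $q$ predictions have been removed. The middle $T-2q$ predictions all survive, so their losses sum to at most the sum of the $T-q$ smallest losses. Jensen's inequality finishes this case.

For classification, suppose $e$ members of the ensemble are wrong. Then $\ell_q=(e-q)_+/(T-2q)$. If $e\ge T-q$, this is at least one. Otherwise the correct label has weight $T-e-q>0$, and the wrong labels have total weight at most $(e-q)_+$. The error probability is zero when $e\le q$ and at most $(e-q)/(T-2q)$ when $e>q$. ∎

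*Proof of Lemma 5.3.* The claim is trivial for $n=1$. Otherwise, run the procedure on $X$ and on $X^{(i)}$ with the same coins. While the histories agree, the common points have the same weights. A draw from $X$, conditioned on avoiding index $i$, then has the law of a draw from $X^{(i)}$. So the runs can be coupled to agree unless the run on $X$ draws index $i$. The probabilities of these events sum over $i$ to at most $M$. ∎

We use the following consequence of the relative deviation bound of Li et al. (2001).

**Fact B.1.** *Let $\hat P$ be the empirical distribution of $m\ge C_1\delta^{-3}(d\ln\frac1\delta+\ln\frac1\gamma)$ independent draws from a finitely supported distribution $P$, where $\delta\le1/2$. For any family of VC dimension at most $d$, with probability at least $1-\gamma$, every member $R$ satisfies $P(R)\le(1+\delta)\hat P(R)+\delta^2$.*

*Proof of Lemma 5.4.* The weights are fixed by the preceding rounds. Apply Fact B.1 to $P=w/W_j$ and the sets $\{x:\ell(\theta,x)>\tau w(x)\}$, and suppose its conclusion holds. Let $Y(x)=\ell(\theta_j,x)/w(x)$, which has empirical mean $v_j$.

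Markov's inequality gives $\hat P(Y>v_j/\delta)\le\delta$, and this also holds when $v_j=0$. Hence $P(E_j)\le\delta+2\delta^2\le2\delta$. Moreover,
$$\frac{\ell(\theta_j,X\setminus E_j)}{W_j}\le\int_0^{v_j/\delta}P(Y>\tau)\,d\tau\le(1+\delta)v_j+\delta^2\,\frac{v_j}\delta=(1+2\delta)v_j.$$
So the round is good. ∎

*Proof of Theorem 5.5.* We use capped weights, as in Domingo and Watanabe (2000). In round $j\in[T]$, give a point weight $w_j(x)=\min\{1,2^{e-q}\}$ if exactly $e$ of $\theta_1,\dots,\theta_{j-1}$ misclassify it. Let $W_j$ be the total weight. Run the online algorithm on $m$ independent draws from $P_j=w_j/W_j$, and let $\theta_j$ be the classifier it uses at a uniformly random step. After $T$ rounds, merge the classifiers by Lemma 5.1. Lemma 5.3 gives the sensitivity bound.

An i.i.d. sequence is a uniformly random ordering of its multiset. So, given the past, the expected $P_j$-error of $\theta_j$ is at most $\alpha$ times the optimal $P_j$-error plus $\delta/T$. Put $L_j=\sum_xw_j(x)\ell(\theta_j,x)$. Since $w_j\le1$,
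$$\mathbb E[L_j\mid\text{past}]\le\alpha\,\mathrm{OPT}(X)+\frac\delta TW_j.$$

Let $U_j=W_1+L_1+\dots+L_j$. Then $U_0=n2^{-q}\le1/N$. A weight at most doubles on a mistake and is otherwise unchanged, so $W_j\le U_{j-1}$. It follows that
$$\mathbb EU_j\le\Big(1+\frac\delta T\Big)\mathbb EU_{j-1}+\alpha\,\mathrm{OPT}(X),\qquad\text{and hence}\qquad \mathbb EU_T\le e^\delta\Big(\frac1N+T\alpha\,\mathrm{OPT}(X)\Big).$$
On each point, every mistake after the first $q$ is made at weight one. Thus $\ell_q(\boldsymbol\theta,X)\le U_T/(T-2q)$. The result follows from $T-2q\ge(1-2\delta)T$, $T\ge2$ and $e^\delta/(1-2\delta)\le1+\epsilon$. ∎

## C Proofs for Section 6

### C.1 Upper bound

A pattern is determined by the trace of a range on the at most $N^2$ pairs $(x_i,j/N)$. By the Sauer–Shelah lemma, $|\mathcal C(X)|\le(N^2+1)^d\le e^D$. Let $w=g^{-K}$ on $\mathcal C(X)$, let $Z$ be its total mass, and put $\pi=w/Z$. Set $\eta=K/\lambda=12d\ln N/r$. Note that $K\ge1$ and $\lambda\ge1$.

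**Approximation.** By Hölder's inequality and $Z\ge(\min g)^{-K}$,
$$\mathbb E_\pi g=\frac1Z\sum_\theta w(\theta)^{1-1/K}\le|\mathcal C(X)|^{1/K}Z^{-1/K}\le e^{\epsilon/2}\min g\le(1+\epsilon)\big(\lambda+\mathrm{OPT}(X)\big).$$
Rounding changes the total loss by at most one. The additive error is therefore at most $\epsilon\lambda+1\le r$.

**Average sensitivity.** Let $w_i$ be the weights used on $X^{(i)}$, extended by zero to $\mathcal C(X)$, and let $Z_i$ be their total mass. The two output distributions overlap in mass at least
$$\frac{\sum_\theta\min\{w(\theta),w_i(\theta)\}}{\max\{Z,Z_i\}}\ge1-\frac{\|w-w_i\|_1}Z.$$
Since $w_i\ge w$ on $\mathcal C(X^{(i)})$, this gives
$$S_{\mathcal A}(X)\le\sum_i\sum_{\theta\in\mathcal C(X^{(i)})}\pi(\theta)\Big(\frac{w_i(\theta)}{w(\theta)}-1\Big)+\sum_i\pi\big(\mathcal C(X)\setminus\mathcal C(X^{(i)})\big).\tag{5}$$

For the first sum, fix $\theta$ and let
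$$a_i=\frac{K\,\bar\ell(\theta,x_i)}{g(\theta)-\bar\ell(\theta,x_i)}.$$
The denominator is at least $\lambda$, so $a_i\le\eta$. It is also at least $\bar\ell(\theta,X)$ because $\lambda\ge1$, so $\sum_ia_i\le K$. Now $w_i(\theta)/w(\theta)-1\le e^{a_i}-1\le e^\eta a_i$. The first sum in (5) is thus at most $e^\eta K$.

For the second sum, fix $i$ and partition $\mathcal C(X)$ into groups with equal patterns on $X^{(i)}$. Exactly one member of each group $G$ lies in $\mathcal C(X^{(i)})$. Weights within a group differ by a factor of at most $(1+1/\lambda)^K\le e^\eta$. Compare the $|G|-1$ removed members with the $|G|-1$ lightest ones. The removed mass is at most
$$e^\eta\,\pi(G)\Big(1-\max_{\theta\in G}\pi(\theta\mid G)\Big)\le e^\eta\,\pi(G)\,\mathrm{Ent}\big(\pi(\cdot\mid G)\big).$$
Here $\mathrm{Ent}$ is Shannon entropy in nats, and we used $1-\max p\le-\ln\max p\le\mathrm{Ent}(p)$.

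Let $(V_1,\dots,V_n)$ be the pattern of $\theta\sim\pi$. Summing over groups and over $i$, the second sum in (5) is at most
$$e^\eta\sum_i\mathrm{Ent}\big(V_i\mid(V_j)_{j\ne i}\big)\le e^\eta\sum_i\mathrm{Ent}\big(V_i\mid(V_j)_{j<i}\big)=e^\eta\,\mathrm{Ent}(\pi)\le e^\eta D.$$
Hence $S_{\mathcal A}(X)\le e^\eta(K+D)\le3e^\eta D/\epsilon$, which is the claimed bound. ∎

### C.2 Lower bound

**Construction.** Put $J=\lceil4r/d\rceil\le5r/d$, $M=\lfloor J/(4\epsilon)\rfloor$ and $b=N^{1/(2J)}$. Define $n_0=1$ and $n_{j+1}=\lceil bn_j\rceil$ for $0\le j<J$. Since $n_j\le1+b+\dots+b^j$, the sum $Q=\sum_jn_j$ is at most $(J+1)^2\sqrt N$.

Let $\Theta=[Q]^d$, $\mathcal X=[d]\times[Q]$ and $\ell(\theta,(k,a))=\mathbb I\{\theta_k=a\}$. A shattered set of pairs $(x,w)$ lies in a single range, so it involves at most $d$ data points. Two pairs with the same data point cannot be shattered. The dimension is therefore at most $d$.

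Partition $[Q]$ into levels $0,\dots,J$ of sizes $n_0,\dots,n_J$. For each $k$ and each item $a$ at level $j$, put $M+j$ copies of $(k,a)$ in $X$. Then $\mathrm{OPT}(X)=dM$. By the assumption $N\ge(9r/\epsilon)^6$,
$$|X|\le d\,(M+J)\,Q\le\frac{5dJ^3\sqrt N}\epsilon\le N.$$

**Analysis.** We may assume that the algorithm is equivariant under permutations of $[Q]$ in each coordinate. Indeed, relabel the input at random, run the algorithm, and undo the relabeling. This preserves the approximation guarantee. By convexity of total variation, a lower bound for the resulting algorithm at $X$ holds for the original one at some relabeling of $X$.

Let $p_{k,j}$ be the probability that the $k$-th coordinate of $\mathcal A(X)$ has level $j$, and put $p_j=\frac1d\sum_kp_{k,j}$. The approximation guarantee gives
$$\sum_jj\,p_j\le\epsilon M+\frac rd\le\frac J2.\tag{6}$$

Delete one copy of $(k,a)$, where $a$ has level $j+1$. In coordinate $k$, the item $a$ now has the same multiplicity as any item $a'$ of level $j$. By equivariance, the two are output with equal probability. Before the deletion, the probability of $a'$ minus that of $a$ was
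$$\frac{p_{k,j}}{n_j}-\frac{p_{k,j+1}}{n_{j+1}}.$$
The total variation distance is at least half of this difference. For each $k$ and $j$, there are at least $(M+1)n_{j+1}$ such deletions.

Total variation is nonnegative, so we may weight these deletions by $c_j=1-j/J\in[0,1]$. Using $n_{j+1}\ge bn_j$, $c_J=0$ and $c_{j-1}=c_j+1/J$,
$$S_{\mathcal A}(X)\ge\frac{(M+1)d}2\sum_{j<J}c_j\,(bp_j-p_{j+1})\ge\frac{(M+1)d}2\Big((b-1)\sum_jc_jp_j-\frac1J\Big).$$
By (6), $\sum_jc_jp_j\ge1/2$. The inequality $e^y-1\ge ye^{y/2}$ for $y\ge0$ gives
$$J(b-1)\ge\tfrac12\ln N\cdot N^{1/(4J)}\ge4.$$
Finally, $M+1\ge J/(4\epsilon)$, and so
$$S_{\mathcal A}(X)\ge\frac d{16\epsilon}\big(J(b-1)-2\big)\ge\frac{d\ln N}{64\,\epsilon}\,N^{1/(4J)}\ge\frac{d\ln N}{64\,\epsilon}\,N^{d/(20r)}.\qquad∎$$
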